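# Expected O(L + log log n) iterations of a long-step algorithm on Gaussian linear programs with proportional dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizuno, Todd and Ye showed that long-step primal-dual methods need $O(nL)$ iterations in the worst case, and $O(L\log n)$ under a heuristic assumption of randomness at each iteration. We give a long-step algorithm whose analysis needs neither the heuristic nor the factor $\log n$. Let the $m\times n$ constraint matrix be Gaussian, with $m/n$ bounded away from 0 and 1, and let the vector of ones be the primal and dual starting point, as in a model of Todd. For every $L\ge1$, the algorithm returns a strictly feasible pair whose duality gap is smaller by the factor $2^{-L}$, after an expected $O(L+\log\log n)$ iterations. Each iteration solves one Newton system. An expected $O(\log n)$ iterations identify the optimal basis with probability $1-O(1/n)$. On arbitrary programs, started near the central path, the algorithm needs $O(\sqrt n\,L)$ iterations. Its intermediate iterates need not be feasible.

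**Key words:** linear programming, path following, smoothing Newton method, probabilistic analysis.

## 1 Introduction

Let $A\in R^{m\times n}$ have rank $m$, where $1\le m<n$, and consider the dual pair

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\quad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Write $d=n-m$, and let $U$ be the null space of $A$. Products, quotients and absolute values of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or operator norm. We assume that the set $\mathcal F^0$ of positive feasible pairs $(x,s)$ is nonempty. The *center* $(x(\mu),s(\mu))$ is the pair in $\mathcal F^0$ with $xs=\mu e$. The centers form the central path, which has the neighborhoods

$$\mathcal N(\beta)=\{(x,s)\in\mathcal F^0:\ \|xs-\mu e\|\le\beta\mu,\ \ \mu=x^Ts/n\}.$$

Mizuno, Todd and Ye [16,17] studied long steps in wider neighborhoods. They obtained a worst-case bound of $O(nL)$ iterations and an *anticipated* bound of $O(L\log n)$. The latter treats the scaled null space at each iteration as uniformly distributed, although the scaling depends on $A$. It is therefore not a theorem about a distribution of programs. Its factor $\log n$ comes from the largest of $n$ nearly Gaussian components of the search direction.

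The worst-case bound in a wide neighborhood was reduced to $O(\sqrt nL)$ by Ai and Zhang [1]. Lee and Sidford [15] need $\tilde O(\sqrt mL)$ linear systems. Rigorous probabilistic analyses have also given powers of $n$. For models of Todd [23], Ye [24] obtained termination in $O(\sqrt n\log n)$ iterations with high probability, and Anstreicher, Ji, Potra and Ye [3] obtained an expected $O(n\log n)$ for an infeasible method. See [2,8] for analyses through condition numbers.

Recently Jiang, Kyng and Zöcklein [11] gave a method for arbitrary programs with logarithmically many outer iterations. Each one inverts a matrix and then recenters by an inner loop of coordinate mirror descent. We do not improve their running time. We count Newton systems, each with one right-hand side.

In this paper the data are drawn once, from the following case of Todd's model.

**Gaussian model.** The entries of $A$ are independent standard normal variables, $b=Ae$, and $c=A^Ty^0+e$ for some $y^0$. The starting pair is $(e,e)$.

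We prove that, if $m/n$ is bounded away from 0 and 1, an expected $O(L+\log\log n)$ Newton systems reduce the gap by the factor $2^{-L}$. Thus the cost of each further bit does not depend on the dimension. In the range $L\ge\log n$ of [16], this replaces the anticipated $O(L\log n)$ by a proved $O(L)$. The same algorithm has the worst-case bound $O(\sqrt nL)$ from any point of $\mathcal N(1/4)$.

The algorithm differs from those of [16] in one essential respect. A few large components are allowed to leave the positive orthant, so they do not shorten the step. Later steps correct them, and the final pair is strictly feasible. We make no claim for the unmodified algorithms of [16].

Apart from one scalar, our step is the smoothing Newton step of Chen and Harker [5] and Kanzow [13], based on a function that goes back to Smale; see also Burke and Xu [4]. Permenter [18] uses the same linear system with another update. Our scalar balances the primal and dual variables so that an error in a coordinate has little effect on that coordinate at the next step. It resembles the variance matching in vector approximate message passing [19]. The condition we verify is a weighted restricted isometry property; Fan, Jiao and Lu [9] used the unweighted property for Newton-type continuation in compressed sensing. To handle the dependence of the path on $A$, we use the coarea formula in the manner of Shub and Smale [21].

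Section 2 gives the algorithm and the main theorem. Section 3 analyzes one step deterministically. Sections 4 and 5 contain the probabilistic analysis, and Section 6 counts the iterations.

## 2 A primal-dual path-following algorithm

The *balancing factor* of a positive pair $(x,s)$ is the unique $\kappa>0$ with

$$\sum_j\frac{s_j}{\kappa^2x_j+s_j}=d.$$

Let $(\bar x,\bar s)$ be positive with $\bar x\bar s=\mu e$; it need not be feasible. Its *Newton point* $(\hat x,\hat s)$ solves the usual primal-dual system

$$A\hat x=b,\qquad A^T\hat y+\hat s=c,\qquad \bar s\hat x+\bar x\hat s=2\mu e. \tag{1}$$

Let $\kappa$ be the balancing factor of $(\bar x,\bar s)$. A *step to* $\mu'$ replaces $(\bar x,\bar s)$ by the positive pair determined by

$$x^+s^+=\mu'e,\qquad \kappa x^+-s^+/\kappa=\kappa\hat x-\hat s/\kappa. \tag{2}$$

This requires one square root per coordinate. We use exact real arithmetic, including for the scalar equation defining $\kappa$.

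**Algorithm 1.** Given $(x^0,s^0)\in\mathcal N(1/4)$, $L\ge1$ and $\theta\in(0,1/2]$, set

$$\mu=\mu_0=(x^0)^Ts^0/n,\qquad \mu_*=\mu_0\max\{2^{-L-1},\,n^{-2}\log^4n\},$$

and put $\bar x=\sqrt{\mu_0x^0/s^0}$, $\bar s=\mu_0/\bar x$.

- **Phase I.** While $\mu>\mu_*$, take a step to $(1-\theta)\mu$ and update $\mu$.
- **Phase II.** Repeat at most $\lceil\log n\rceil$ times: compute the Newton point. If it is positive and $\|\hat x\hat s-\mu e\|\le\mu/5$, accept it and leave this phase. Otherwise complete the step with $\mu'=\mu$.
- **Phase III.** Start from the accepted point, or from $(x^0,s^0)$ if there is none. Run the predictor-corrector algorithm of [17], with predictor steps capped at $1/2$, until $x^Ts\le2^{-L}n\mu_0$.

An accepted point lies in $\mathcal N(1/4)$. We count every Newton system as one iteration.

**Theorem 1.** *For each $\rho\in(0,1/2]$ there are constants $\theta$ and $C$ such that the following hold for all $n\ge3$ and $L\ge1$.*

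*(a) On every program, and from every pair in $\mathcal N(1/4)$, Algorithm 1 returns a pair in $\mathcal N(1/4)$ with $x^Ts\le2^{-L}(x^0)^Ts^0$ after at most $C\sqrt nL$ iterations.*

*(b) In the Gaussian model with $\rho n\le m\le(1-\rho)n$, the expected number of iterations is at most $C(L+\log\log n)$.*

*(c) In the setting of (b), with $L=7\log_2n$, the set $\{j:x_j>s_j\}$ at the returned pair is the optimal basis with probability at least $1-C/n$.*

The proof is completed in Section 6. The data $b,c$ and the variable $y$ will not appear again, so we reuse these letters. In particular, $C$ and $c$ denote positive constants that may change from line to line.

We first bound Phase III by a curvature integral of the kind introduced by Sonnevend, Stoer and Zhao [22]. Let $\chi(\mu)$ be the Euclidean distance from $\mu x'(\mu)/x(\mu)$ to $\{0,1\}^n$.

**Lemma 2.** *We have $\chi\le\sqrt n$. Phase III reduces $x^Ts/n$ from $\mu_a$ to at most $\mu_b$ within*

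$$C\Big(1+\int_{\mu_b}^{\mu_a}(1+\chi(\mu))\,\frac{d\mu}\mu\Big)$$

*iterations, where $C$ is absolute.*

*Proof.* Let $P$ be the orthogonal projection onto $U/x(\mu)$. Differentiating $xs=\mu e$ gives $p:=\mu x'/x=Pe$ and $q:=\mu s'/s=e-p$, so $\chi\le\sqrt n$. A second differentiation gives $dp/d\log\mu=(I-2P)(pq)$. Since $\|pq\|\le\chi(1+\chi)$, the function $1/(1+\chi)$ is 1-Lipschitz in $\log\mu$.

We use the following facts from [17]. At a point of $\mathcal N(1/4)$ with gap $n\mu$, the predictor direction satisfies $s\Delta x+x\Delta s=-xs$. Its step length $t$ is at least $\min\{1/2,(\mu/(8\|\Delta x\Delta s\|))^{1/2}\}$. One corrector then returns to $\mathcal N(1/4)$ with gap $(1-t)n\mu$.

Write the point as $(a\,x(\mu),b\,s(\mu))$. Feasibility gives $(a-e)^T(b-e)=0$, that is,

$$\|\sqrt a-\sqrt b\|=\|\sqrt{ab}-e\|\le1/4.$$

Hence the components of $a,b$ lie in $[1/2,2]$, and $\|a-e\|,\|b-e\|\le1$. Writing $\Delta x=-x(\mu)\tilde p$ and $\Delta s=-s(\mu)\tilde q$, we have

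$$b(\tilde p-p)+a(\tilde q-q)=b(a-e)p+a(b-e)q.$$

Divide by $\sqrt{ab}$ and use $(\tilde p-p)^T(\tilde q-q)=0$. This gives $\|\tilde p-p\|+\|\tilde q-q\|\le C(1+\chi)$, and so $\|\tilde p\tilde q\|\le C(1+\chi)^2$. Thus $t\ge c/(1+\chi(\mu))$. By the Lipschitz property, every predictor step but the last accounts for at least a fixed positive amount of the integral. ∎

Phases I and II take $O(L+\log n)$ iterations, so Lemma 2 proves Theorem 1(a).

## 3 Deterministic analysis of a step

Fix $\mu$, and let $\kappa$ be the balancing factor of its center. We describe a pair $(x,s)$ by the normalized vectors $(\kappa x/\sqrt\mu,\ s/(\kappa\sqrt\mu))$, written with capital letters. The center becomes $(X,S)$ with $XS=e$. Put

$$r=X+S\ge2e,\qquad \tau=S/r,\qquad N=N(\mu)=\sum_jr_j^{-2}=\sum_j\tau_j(1-\tau_j).$$

Then $\sum_j\tau_j=d$. One may think of $N$ as the number of variables not yet recognizable as basic or nonbasic.

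For $f\in R^n$ there is a unique $(p,q)\in U\times U^\perp$ with $\tau p+(e-\tau)q=f$. Define $Gf=G_\tau f=p-q$. If $\delta=Gf$, then

$$p=f+(e-\tau)\delta,\qquad q=f-\tau\delta. \tag{3}$$

For two such solutions, $p^Tq'-p'^Tq=0$ shows that $G$ is symmetric. Also $p^Tq=0$ gives

$$\|\delta/r\|^2=\|f\|^2+((e-2\tau)f)^T\delta. \tag{4}$$

We shall twice use the following fact. If $\omega_j\ge0$ and $\phi(z)=\sum_j\omega_jz/(1+\omega_jz)$, then

$$|\phi(z)-\phi(1)|\ge\frac{|z-1|}{\max\{1,z\}}\sum_j\frac{\omega_j}{(1+\omega_j)^2}\qquad(z>0). \tag{5}$$

Given $\varepsilon>0$, call an index set $I$ *light* if

$$\sum_{j\in I}\min\{r_j^2,\log n\}\le\varepsilon^{10}N.$$

The left side is the *weight* of $I$, and it is at least $|I|$. Define

$$\|v\|_*=\|v\|_{\mu,\varepsilon}=\max\Big\{\varepsilon\|v/r\|,\ \max_{I\text{ light}}\|v_I\|\Big\}.$$

This norm is nondecreasing in $|v|$ and in $\varepsilon$. For $K,K'\ge1$, call $\mu$ *$(\varepsilon,K,K')$-regular* if $\varepsilon^{10}N\ge2\log n$ and

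- **(R1)** $|g^TGf|\le K\varepsilon\|f\|\|g\|$ whenever $f$ and $g$ have light supports;
- **(R2)** $\|G(e/r)\|_*\le K'\sqrt N$.

In this section $\mu$ is regular, $C$ depends only on $K$, and $\varepsilon$ is sufficiently small in terms of $K$.

**Lemma 3.** *Condition (R1) implies $\|Gf\|_*\le C\varepsilon\|f\|$ if $f$ has light support, and $\|Gf\|_*\le C\|rf\|$ for all $f$.*

*Proof.* For $f$ with light support, (4) and (R1) give $\|(Gf)/r\|\le2\|f\|$, and the first claim follows. For general $f$, (4) gives $\|\delta/r\|^2\le\|rf\|^2+\|rf\|\|\delta/r\|$, so $\|\delta/r\|\le2\|rf\|$. If $g$ is a unit vector with light support, symmetry gives $|g^TGf|\le\|(Gg)/r\|\|rf\|\le2\|rf\|$. ∎

The *error* of a pair $(\bar X,\bar S)$ is $E=\|\Delta\|_*$, where $\Delta=|\bar X-X|+|\bar S-S|$. A positive pair is *close* if $\bar X\bar S=\gamma e$ with $1-\varepsilon^2\le\gamma\le1$, and $E\le\varepsilon^8\sqrt N$. Put $\bar r=\bar X+\bar S$ and $\bar\tau=\bar S/\bar r$.

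**Lemma 4.** *A close pair has the following properties.*

*(a) The set $O=\{j:\Delta_j>\varepsilon^2r_j\}$ is light.*

*(b) Its balancing factor, in the original coordinates, is $\lambda\kappa$ with $|\lambda-1|\le C\varepsilon^2$.*

*(c) $\|G_{\bar\tau}f\|_*\le2\|Gf\|_*$ for all $f$.*

*(d) If $(X+p,S+q)$ is its Newton point and $\delta=p-q$, then*

$$\|\delta\|_*\le C\varepsilon E+2K'(1-\gamma)\sqrt N,\qquad |p|,|q|\le|\delta|+\Delta.$$

*Proof.* (a) Otherwise $O$ has a light subset $I$ of weight at least $\varepsilon^{10}N/2$. Then $E^2\ge\|\Delta_I\|^2\ge\varepsilon^{14}N/2$, a contradiction.

(b) For $j\notin O$, the larger of $X_j,S_j$ has relative change at most $2\Delta_j/r_j\le2\varepsilon^2$. The smaller then has relative change at most $C\varepsilon^2$. Hence

$$|\bar\tau_j-\tau_j|\le C\varepsilon^2/r_j^2\quad(j\notin O),\qquad \sum_j|\bar\tau_j-\tau_j|\le C\varepsilon^2N. \tag{6}$$

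In particular $\sum_j\bar\tau_j(1-\bar\tau_j)=(1+O(\varepsilon^2))N$. Apply (5) with $\omega=\bar S/\bar X$ and $z=\lambda^{-2}$.

(c) The vector $\delta=G_{\bar\tau}f$ satisfies $\delta=G(f+(\tau-\bar\tau)\delta)$. Split $(\tau-\bar\tau)\delta$ into its parts on and off $O$. Lemma 3 and (6) give

$$\|\delta\|_*\le\|Gf\|_*+C\varepsilon\|\delta_O\|+C\varepsilon^2\|\delta/r\|\le\|Gf\|_*+C\varepsilon\|\delta\|_*.$$

(d) By (1), $\delta=G_{\bar\tau}f$, where

$$f=\bar\tau(\bar X-X)+(e-\bar\tau)(\bar S-S)=\frac{(\gamma-1)e+(\bar X/X-e)(\bar S/S-e)}{\bar r}.$$

The first form gives $|f|\le\Delta$, and (3) with $\bar\tau$ then bounds $p$ and $q$. Put $h=f-(\gamma-1)e/r$. On $O$ we have $|h|\le2\Delta$. Off $O$, the second form and the relative changes found in (b) give $|h|\le C\varepsilon^2\Delta/r^2$. Lemma 3 yields $\|Gh\|_*\le C\varepsilon E$. Now use (c) and (R2). ∎

Next we compare neighboring centers.

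**Lemma 5.** *There is $c=c(K)>0$ such that the following hold whenever $0\le1-\gamma\le c\varepsilon^8/K'$.*

*(a) The center at $\gamma\mu$ is close, with error at most $CK'(1-\gamma)\sqrt N$.*

*(b) $N(\gamma\mu)\ge N/2$, and $\|v\|_{\gamma\mu,\varepsilon}\le18\|v\|_{\mu,\varepsilon}$ for all $v$.*

*(c) Condition (R1) holds at $\gamma\mu$ with a constant $C$ in place of $K$.*

*Proof.* (a) Write this center as $(\bar X,\bar S)=(X+p,S+q)$. It is its own Newton point. If $p_jq_j\le0$, then $\Delta_j=|p_j-q_j|$. Otherwise $(1+p_j/X_j)(1+q_j/S_j)=\gamma$ shows that both relative changes are at most $1-\gamma$, so $\min\{|p_j|,|q_j|\}\le2(1-\gamma)/r_j$. Thus

$$\Delta\le|p-q|+4(1-\gamma)e/r.$$

As long as the center is close, Lemma 4(d) gives $E\le C\varepsilon E+CK'(1-\gamma)\sqrt N$, and hence $E\le CK'(1-\gamma)\sqrt N\le\varepsilon^8\sqrt N/2$. Since $E$ is continuous in $\gamma$ and vanishes at 1, the center stays close on the whole interval.

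(b) The normalization at $\gamma\mu$ multiplies the two coordinates by $\lambda/\sqrt\gamma$ and $1/(\lambda\sqrt\gamma)$, with $\lambda$ from Lemma 4(b). By (6), $N$ changes by a factor at most 2. So does each $r_j$ with $j\notin O$. A set that is light at $\gamma\mu$ therefore has old weight at most $8\varepsilon^{10}N$ outside $O$. Greedy splitting covers it by $O$ and at most 17 old light sets. The new value of $\|v/r\|$ is at most $2\|v/r\|+\|v_O\|$.

(c) Let $f'$ have light support at $\gamma\mu$, and let $(p',q')$ be the corresponding solution there. Put $p=p'/\lambda$ and $q=\lambda q'$. Then $f=\bar\tau p+(e-\bar\tau)q$ satisfies $|f|\le2|f'|$. The covering in (b), with Lemmas 3 and 4(c), gives $\|p-q\|_*\le C\varepsilon\|f'\|$. By (3), $|p'-q'|\le C(|p-q|+\varepsilon^2|f|)$. Apply (b). ∎

**Lemma 6.** *Let a positive pair with product $\mu e$ have error $E\le\varepsilon^8\sqrt N$, and let $\gamma$ be as in Lemma 5. After a step to $\gamma\mu$, the error measured at $\gamma\mu$ is at most*

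$$C\varepsilon E+CK'(1-\gamma)\sqrt N.$$

*If also $E\le\varepsilon/10$, the Newton point passes the test of Phase II.*

*Proof.* Use the normalization at $\mu$. Let $(X',S')$ be the center at $\gamma\mu$, and put $\Delta'=|X'-X|+|S'-S|$. The new pair and this center have equal products, so $X^+-X'$ and $S^+-S'$ have opposite signs. By (2) and Lemma 4(b,d),

$$|X^+-X'|+|S^+-S'|\le2\,|\lambda(X+p-X')-(S+q-S')/\lambda|\le C(|\delta|+\varepsilon^2\Delta+\Delta').$$

Here $\|\delta\|_*\le C\varepsilon E$. Lemma 5(a,b) gives the first claim.

For the second, singletons are light, so $\Delta_j\le1$ and $\bar r\ge r/2$. By (1) the Newton point is $(\bar X(e+v),\bar S(e-v))$ for some $v$. Subtracting its two components gives $|v|\le(|\delta|+\Delta)/\bar r$. Thus $\|v\|\le4E/\varepsilon\le0.4$. The point is positive, and its product $e-v^2$ is within $0.16$ of $e$. ∎

## 4 Probabilistic analysis of G

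In this section $\tau\in(0,1)^n$ is fixed, with $\sum_j\tau_j=d$ and $r=(\tau(e-\tau))^{-1/2}$, while $U$ is random. We assume that $n$ is large and

$$N\ge\log^{3/2}n,\qquad N^{-1/40}\le\varepsilon\le\varepsilon_0, \tag{7}$$

where $\varepsilon_0$ is a small absolute constant. Then $\varepsilon^{10}N\ge2\log n$. Constants $C,c$ are absolute. A quantity is *negligible* if it is $O(n^{-k})$ for every fixed $k$, uniformly in the other data. With $\ell=\lceil\varepsilon^5N\rceil\ge N^{7/8}$, the quantity $e^{-c\ell}$ is negligible.

We use three standard inequalities, each valid for all $t>0$.

- (Laurent and Massart [14].) If $a$ is standard normal and $B$ is positive semidefinite, then $|a^TBa-\operatorname{tr}B|\le2\sqrt{t\|B\|\operatorname{tr}B}+2t\|B\|$, except with probability $2e^{-t}$.
- (Gordon [10], with Gaussian concentration.) Let $T$ be a subset of the unit sphere with Gaussian width $w=\mathbb E\sup_{y\in T}a^Ty$. If $V$ is a standard Gaussian matrix and $\|D\|\le1$, then $\inf_{y\in T}\|DVy\|\ge\|D\|_F-1-w-t$, except with probability $e^{-t^2/2}$.
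- (Hanson and Wright; see [20].) If $z$ has independent uniform signs, then $|z^TBz-\operatorname{tr}B|\le C(\sqrt t\|B\|_F+t\|B\|)$, except with probability $2e^{-t}$.

**Lemma 7.** *Let $U$ be a uniformly distributed $d$-subspace, and fix $J$ with $|J|\le2\ell$. Then $\|G_{JJ}\|\le C\varepsilon$, except with probability $e^{-10\ell}$.*

*Proof.* Take $U$ to be the null space of a Gaussian $A$ with columns $a_j$. Put

$$\omega_j=\frac{1-\tau_j}{\tau_j},\qquad \pi(I)=\sum_{j\in I}(1-\tau_j),\qquad M_I=\sum_{j\notin I}\omega_ja_ja_j^T.$$

*A trace estimate.* Fix $I$ with $\pi(I)\le N/4$ and $\lambda\in[\varepsilon N,N]$, and let $g=\operatorname{tr}(M_I+\lambda)^{-1}$. We claim that, except with probability $2ne^{-\varepsilon^2\lambda}$,

$$1-C\varepsilon-C\lambda/N\le g\le1+C\varepsilon+2\pi(I)/N\le2. \tag{8}$$

Deleting one more column changes the trace by at most $1/\lambda$. Apply the Laurent–Massart inequality with $t=\varepsilon^2\lambda$ to $z_j=a_j^T(M_{I\cup\{j\}}+\lambda)^{-1}a_j$. It gives $|z_j-g|\le C\varepsilon(1+g)$ for all $j\notin I$. The Sherman–Morrison formula gives

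$$\sum_{j\notin I}\frac{\omega_jz_j}{1+\omega_jz_j}=m-\lambda g.$$

Form $\phi$ from the indices outside $I$. Then $\phi(1)=m-\pi(I)$, and the sum in (5) is at least $3N/4$. Since $\phi(\min z_j)\le m-\lambda g\le\phi(\max z_j)$, inequality (5) gives

$$\min z_j\le1+2\pi(I)/N,\qquad \max z_j\ge1-2\lambda g/N.$$

This proves (8).

*The least eigenvalue.* Choose $I'$ disjoint from $J$ with $N/8\le\pi(I')\le N/8+1$; this is possible because $m\ge N$. Put $I=J\cup I'$ and $\lambda=N/400$. The set $T$ of unit vectors with $y^TM_Iy\le\lambda$ lies in the ellipsoid $y^T(M_I+\lambda)y\le2\lambda$. By (8), its width is at most $\sqrt{2\lambda g}\le\sqrt N/10$.

The set $T$ is independent of the columns in $I'$. Gordon's inequality, with $D=\operatorname{diag}(\sqrt{1-\tau_j})_{j\in I'}$, gives

$$\sum_{j\in I'}(1-\tau_j)(a_j^Ty)^2\ge\lambda\qquad(y\in T),$$

except with probability $e^{-cN}$. As $\omega_j\ge1-\tau_j$, the least eigenvalue of $M_J$ is at least $N/400$.

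*Conclusion.* Apply (8) with $I=J$ and $\lambda=\varepsilon N$. With the eigenvalue bound, it gives $|\operatorname{tr}M_J^{-1}-1|\le C\varepsilon$. Let $W=A_J^TM_J^{-1}A_J$. For a fixed unit $v$, the vector $A_Jv$ is standard normal and independent of $M_J$. So $|v^TWv-1|\le C\varepsilon$, except with probability $2e^{-\varepsilon^2N}$. A $1/4$-net with at most $9^{2\ell}$ points gives $\|W-\mathrm{Id}\|\le C\varepsilon$. For small $\varepsilon_0$, all exceptional probabilities add up to at most $e^{-10\ell}$.

Finally, let $f$ be supported on $J$, and write $q=A^Ty$. Off $J$ we have $p_j=-\omega_jq_j$. Thus $Ap=0$ gives $A_Jp_J=M_Jy$, and $q_J=Wp_J$. By (3),

$$\|\delta_J\|\le C\varepsilon\|p_J\|\le C\varepsilon(\|f\|+\|\delta_J\|).\qquad∎$$

**Lemma 8.** *Let $U$ be uniformly distributed, and fix four vectors. Call these, and all vectors with light support, test vectors. Except with negligible probability, $|g^TGf|\le C\varepsilon\|f\|\|g\|$ for all test vectors $f,g$.*

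*Proof.* With $t=\varepsilon^{-5}$, the number of light sets is at most

$$e^{t\varepsilon^{10}N}\prod_j\big(1+e^{-t\min\{r_j^2,\log n\}}\big)\le\exp(\varepsilon^5N+N/t+n^{1-t})\le e^{2\ell+1}.$$

For each fixed vector, sort the indices by decreasing magnitude and cut them into consecutive blocks of size $\ell$, the last possibly smaller. The light sets and the blocks form a family of at most $e^{3\ell}$ sets, each of size at most $\ell$. By Lemma 7, except with probability $e^{-4\ell}$,

$$\|G_{IJ}\|\le C\varepsilon\quad\text{for all members }I,J. \tag{9}$$

It remains to treat the tails of the fixed vectors. Normalize such a vector to length one, and let $f$ be what is left after its first block is deleted. Its blocks satisfy $\sum_J\|f_J\|_\infty^2\le1/\ell$.

Let $z$ be an independent vector of uniform signs. Replacing $U$ by $zU$ preserves its law and (9), and conjugates $G$ by $\operatorname{diag}(z)$. We may therefore fix $G$ satisfying (9) and replace $f$ by $zf$.

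For a member $I$, the matrix $M=G_{I,\cdot}\operatorname{diag}(f)$ has rank at most $\ell$. Summing over blocks gives $\|M\|^2\le C\varepsilon^2/\ell$. The Hanson–Wright inequality for $M^TM$, with $t=4\ell$, gives $\|Mz\|\le C\varepsilon$ for all members at once, except with probability $2e^{-\ell}$.

For two tails $f,g$, put $B=\operatorname{diag}(g)G\operatorname{diag}(f)$. Summing over pairs of blocks gives $\|B\|\le C\varepsilon/\ell$ and $\|B\|_F\le C\varepsilon/\sqrt\ell$. Also $|\operatorname{tr}B|\le\max_j|G_{jj}|\le C\varepsilon$. The Hanson–Wright inequality with $t=\ell$ finishes the proof. ∎

Knowing a center reveals one vector of $U$ and one of $U^\perp$. The next lemma allows for this.

**Lemma 9.** *Let $\xi\perp\zeta$ satisfy $\sum_j\tau_j\xi_j^2=\sum_j(1-\tau_j)\zeta_j^2=1$. Suppose that $\|\xi\|,\|\zeta\|\le R$, and that $\|\xi_I\|,\|\zeta_I\|\le\varepsilon$ for all light $I$. Let $U$ be uniform among the $d$-subspaces with $\xi\in U\subset\zeta^\perp$. Except with negligible probability, (R1) holds with an absolute $K$, and (R2) holds with $K'$ depending only on $R$.*

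*Proof.* By orthogonal invariance we may take $U=\operatorname{span}(\xi)+(\tilde U\cap\zeta^\perp)$, where $\tilde U$ is a uniform $d$-subspace. Apply Lemma 8 to its operator $\tilde G$, with the fixed vectors

$$f^1=\tau\xi,\qquad f^2=(e-\tau)\zeta,\qquad e/r,\qquad (e-2\tau)/r.$$

Note that $\|f^1\|,\|f^2\|\le1$.

For a test vector $f$, write its solution as $p=\tilde p+a\xi$ and $q=\tilde q+b\zeta$, with $\tilde p\in\tilde U\cap\zeta^\perp$ and $\tilde q\in\tilde U^\perp\cap\xi^\perp$. Put $\tilde f=f-af^1-bf^2$. Then

$$Gf=\tilde G\tilde f+a\xi-b\zeta. \tag{10}$$

By (3), the equations $\xi^T\tilde q=\zeta^T\tilde p=0$ read $\xi^T\tilde f=(f^1)^T\tilde G\tilde f$ and $\zeta^T\tilde f=-(f^2)^T\tilde G\tilde f$. Multiply them by $a$ and $b$ and add. Since $\xi^Tf^2+\zeta^Tf^1=0$, we get

$$a^2+b^2=(a\xi+b\zeta)^Tf-(af^1-bf^2)^T\tilde G\tilde f.$$

The last term is at most $C\varepsilon(|a|+|b|)(\|f\|+|a|+|b|)$ in magnitude. Hence

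$$|a|+|b|\le C(|\xi^Tf|+|\zeta^Tf|+\varepsilon\|f\|).$$

Now (10) gives (R1). It also gives $|g^TGf|\le CR^2\|f\|\|g\|$ for all test vectors. Take $f=e/r$, whose norm is $\sqrt N$, and use (4) to obtain (R2). ∎

## 5 The central path in the Gaussian model

From now on we work in the Gaussian model, with $\rho n\le m\le(1-\rho)n$ and $n$ large. At a center, $\xi=x-e\in U$ and $\zeta=s-e\in U^\perp$. The equation $\xi^T\zeta=0$ says that

$$e^Tx+e^Ts=n(1+\mu). \tag{11}$$

The model is symmetric under exchanging $(x,U,d)$ with $(s,U^\perp,m)$.

Fix $\mu<1$. Almost surely $\xi,\zeta\ne0$. Given $x>0$ and $s=\mu/x$ with (11), let $\mathbb E_x$ denote expectation for $U$ uniform subject to $\xi\in U\subset\zeta^\perp$. Put $\Theta=\operatorname{diag}(s/x)$, and let $\mathcal J(U)=\det(Q^T\Theta Q)$, where $Q$ is an orthonormal basis of $U$.

**Lemma 10.** *Given $x(\mu)=x$, the subspace $U$ has density $\mathcal J/\mathbb E_x\mathcal J$ with respect to this uniform law. The law of $x(\mu)$ is*

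$$a_{m,n}\,\|\xi\|^{1-m}\|\zeta\|^{1-d}\,(\mathbb E_x\mathcal J)\ \delta_0(\xi^T\zeta)\,dx, \tag{12}$$

*where $\delta_0$ is the Dirac measure and $a_{m,n}$ does not depend on $\mu$. An event of uniform probability $P$ has conditional probability at most $n\sqrt P$.*

*Proof.* The fibers of the map $U\mapsto x(\mu)$ are the sets $\{U:\xi\in U\subset\zeta^\perp\}$, and they have equal volumes. A tangent vector to the Grassmannian at $U$ is a linear map $T:U\to U^\perp$. Differentiating $\xi\in U$, $\zeta\in U^\perp$ and $xs=\mu e$ gives

$$M\dot x=T\xi+T^T\zeta,\qquad M=P_{U^\perp}+P_U\Theta,$$

where $P_U$ and $P_{U^\perp}$ are the orthogonal projections.

The map $T\mapsto T\xi+T^T\zeta$ has range $(\zeta-\xi)^\perp$. Its nonzero singular values are $\|\xi\|$ with multiplicity $m-1$, $\|\zeta\|$ with multiplicity $d-1$, and $\|\zeta-\xi\|$.

Next, $\det M=\mathcal J$ and $M^T(\zeta-\xi)=\zeta-\Theta\xi$, which is the gradient of $\xi^T\zeta$ in $x$. Thus $M$ maps the tangent space of the surface (11) onto $(\zeta-\xi)^\perp$, multiplying volume by $\mathcal J\|\zeta-\xi\|/\|\zeta-\Theta\xi\|$. The normal Jacobian of $U\mapsto x(\mu)$ is therefore

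$$\|\xi\|^{m-1}\|\zeta\|^{d-1}\|\zeta-\Theta\xi\|/\mathcal J.$$

The coarea formula gives the first two claims.

For the last claim, by Cauchy–Schwarz it suffices to show $\mathbb E_x\mathcal J^2\le n^2(\mathbb E_x\mathcal J)^2$. Write $U=\operatorname{span}(\xi)\oplus U'$ with $U'\subset H=\{\xi,\zeta\}^\perp$. Taking a Schur complement, $\mathcal J$ is a constant times the determinant of a fixed positive form $\Theta'$ on $H$ restricted to $U'$.

Let $U'$ be the range of a Gaussian matrix $V$, written in an eigenbasis of $\Theta'$. Then $\det(V^T\Theta'V)$ is a constant times the product of the independent variables $\mathcal J$ and $\det(V^TV)$. So the ratio $\mathbb EY^2/(\mathbb EY)^2$ is no larger for $Y=\mathcal J$ than for $Y=\det(V^T\Theta'V)$. By Cauchy–Binet, the latter is a positive combination of squared Gaussian determinants of order $d-1$. Each has ratio $\prod_{i<d}(i+2)/i\le n^2$. Minkowski's inequality completes the proof. ∎

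Call a pair *$\Lambda$-tame* if

$$\|x\|^2+\|s\|^2\le\Lambda n,\qquad e^Tx\le(1-1/\Lambda)n,\qquad e^Ts\le(1-1/\Lambda)n.$$

At a tame center, $\|\xi\|^2$ and $\|\zeta\|^2$ are of order $n$, and $\mu\le1-2/\Lambda$ by (11).

**Lemma 11.** *For each $\theta_0>0$ there is $\Lambda=\Lambda(\rho,\theta_0)$ such that, except with negligible probability, all centers with $\mu\le1-\theta_0$ are $\Lambda$-tame.*

*Proof.* We first prove an inequality of Kashin's type [12]. Consider the unit vectors $z=te+v$ with $t\in R$ and $\|v\|_1\le\eta\sqrt n$, where $\eta\le1$. They have $|t|\le2/\sqrt n$ and $\|v\|\le3$. For every $h>0$, their Gaussian width is at most

$$2+h\eta\sqrt n+3\,\mathbb E\|(|a|-he)_+\|.$$

This is below $\sqrt{\rho n}/2$ if $h$ is large and then $\eta$ is small. By Gordon's inequality with $D=\mathrm{Id}$, both $U$ and $U^\perp$ miss this set, except with negligible probability. Then

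$$\|z-te\|_1\ge\eta\sqrt n\,\|z\|\qquad(z\in U\cup U^\perp,\ t\in R).$$

By (11), $\|\xi\|_1,\|\zeta\|_1\le3n$. Taking $t=0$ gives the first tameness condition.

Taking $t=1$ gives $\|e-q\|_1\ge\max\{\eta\sqrt n\|q\|,\,n-\sqrt n\|q\|\}\ge\eta n/2$ for $q\in U^\perp$. By duality, some $v\in U$ has $\|v\|_\infty\le1$ and $e^Tv\ge\eta n/2$. The center minimizes $F(x)=\sum_j(x_j-\mu\log x_j)$ on $e+U$. So, for $0\le t\le1/2$,

$$n+(1-\mu)e^T\xi\le F(x(\mu))\le F(e-tv)\le n-t(1-\mu)\eta n/2+t^2n.$$

With $t=(1-\mu)\eta/4$ we get $e^T\xi\le-\eta^2\theta_0n/16$. The bound for $s$ is symmetric. ∎

In the rest of this section constants may depend on $\rho$ and $\Lambda$.

Given $x$, let $Z$ be a random set of $d$ indices with probability proportional to $\prod_{j\in Z}\Theta_{jj}$. Equivalently, include each $j$ independently with probability $\tau_j$, and condition on $|Z|=d$. A sum of independent Bernoulli variables with integer mean has that mean as a mode (Darroch [6]). So the conditioning event has probability at least $1/(n+1)$. Moreover, if $\sigma_k$ denotes the $k$th elementary symmetric function of the diagonal entries,

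$$\sigma_{d+1}(\Theta/\kappa^2)\le\sigma_d(\Theta/\kappa^2). \tag{13}$$

**Lemma 12.** *At a $\Lambda$-tame center:*

*(a) $\sum_j\tau_j\xi_j^2\ge cn$ and $\sum_j(1-\tau_j)\zeta_j^2\ge cn$;*

*(b) $c\,\sigma_d(\Theta)\le\binom{n-2}{d-1}\mathbb E_x\mathcal J\le\sigma_d(\Theta)$;*

*(c) $\mathbb E[\chi(\mu)^2\mid x(\mu)=x]\le CN$.*

*Proof.* (a) The set $I=\{j:x_j\le1-1/(2\Lambda)\}$ has at least $n/(2\Lambda)$ elements. Since $\tau_j$ decreases with $x_j$ and has average $d/n$, we have $\sum_I\tau_j\ge cn$. This proves the first inequality, and the second is symmetric.

(b) Let $\omega$ be a unit $d$-vector representing $U$, so that $\mathcal J=\|\omega\|_\Theta^2$ in the norm induced on the exterior power. By sign and permutation symmetry in an orthonormal basis of $H$,

$$\mathbb E_x\,\omega\omega^T=\Pi\Big/\binom{n-2}{d-1},$$

where $\Pi$ is the orthogonal projection onto $\xi\wedge\bigwedge^{d-1}H$. Hence the middle term in (b) equals $\sigma_d(\Theta)\,\mathbb E\|\Pi e_Z\|^2$, where $e_Z$ is the coordinate $d$-vector of $Z$. This gives the upper bound.

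Writing $\iota$ for contraction,

$$\|\Pi e_Z\|=\frac{\|\zeta\wedge\iota_\xi e_Z\|}{\|\xi\|\|\zeta\|}\ge\frac{\|\xi_Z\|\|\zeta_{Z^c}\|}{\|\xi\|\|\zeta\|}.$$

By Chernoff's bound, $Z$ contains $cn$ elements of $I$, except with probability $(n+1)e^{-cn}$. In that case $\|\xi_Z\|^2\ge cn$. The same holds for $\zeta_{Z^c}$, and the lower bound follows.

(c) This is a volume-sampling calculation, as in [7]. Replace $\Theta$ by $\Theta/\kappa^2=\operatorname{diag}(S^2)$, which does not change the conditional law. For fixed $v$ we have $\mathcal J\operatorname{dist}_\Theta(v,U)^2=\|\omega\wedge v\|_\Theta^2$. Wedging with $v$ has Euclidean operator norm at most $\|v\|$. Therefore

$$\mathbb E_x\|\omega\wedge v\|_\Theta^2\le\|v\|^2\sigma_{d+1}(\Theta)\Big/\binom{n-2}{d-1}.$$

By Lemma 10, (b) and (13), the conditional mean of $\operatorname{dist}_\Theta(v,U)^2$ is at most $C\|v\|^2$.

Take $v=e/r$. This distance is then $\|\tau-P\tau\|$, with $P$ as in Lemma 2. Symmetrically, $\|P(e-\tau)\|^2$ has conditional mean at most $CN$. Hence so does $\|Pe-\tau\|^2$. Finally, $\tau$ is within $\sqrt N$ of $\{0,1\}^n$. ∎

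It remains to describe the coordinates of the centers. Let $(x^*,s^*)$ be the limit of the central path.

**Lemma 13.** *Let $\theta_0,\Lambda$ be as in Lemma 11, and let $\bar\mu\le1-\theta_0$.*

*(a) $\displaystyle\mathbb E\int_{\bar\mu/2}^{\bar\mu}N(\mu)\,1\{\text{the center at }\mu\text{ is }\Lambda\text{-tame}\}\,\frac{d\mu}\mu\le Cn\sqrt{\bar\mu}$.*

*(b) $\Pr(\min_j(x_j^*+s_j^*)<n^{-2})\le C/n$.*

*(c) If $\bar\mu\ge\frac12n^{-2}\log^4n$, then except with negligible probability the center at $\bar\mu$ satisfies*

$$N\ge\log^{3/2}n,\qquad \sum_{j\in I}(x_j+s_j)^2\le Cn(|I|/n)^{1/3}\quad\text{whenever }|I|\ge\sqrt n.$$

*Proof. A density for the whole path.* Put $u=x/\sqrt\mu$. By (11),

$$\mu^{1/2}+\mu^{-1/2}=\frac1n\sum_j(u_j+1/u_j). \tag{14}$$

So $u$ determines $\mu<1$, $x$ and $s$. Consider the image of the measure $\Pr(dU)\,d\mu/\mu$ under $(U,\mu)\mapsto u$. Substitute $x=\sqrt\mu\,u$ in (12) and integrate the Dirac factor in $\mu$. The image has density proportional to $g(u)\,\mathbb E_x\mathcal J/(1-\mu)$, where

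$$g(u)=\mu^{n/2}\|\xi\|^{1-m}\|\zeta\|^{1-d}.$$

By Lemma 12(b), on the $2\Lambda$-tame points this density is within constant factors of $a'_{m,n}\,g(u)\sigma_d(u^{-2})$, for a suitable $a'_{m,n}$.

Adjoin the random set $Z$. Put $y_j=1/u_j$ for $j\in Z$ and $y_j=u_j$ otherwise. In the variables $(Z,y)$, the comparison measure is

$$\nu=a'_{m,n}\,g\,dy,$$

with counting measure on $Z$.

Let $\mathcal W$ be the set of $\Lambda$-tame points with $\mu\in[\bar\mu/2,\bar\mu]$. Let $\mathcal W'$ be the set of $2\Lambda$-tame points with $\mu\in[\bar\mu/4,2\bar\mu]$. The image measure of $\mathcal W'$ is at most $\log8$, so $\nu(\mathcal W')\le C$. Put $t=\bar\mu^{-1/2}$. On $\mathcal W$ we have $y_j\le\sqrt2\,t(x_j+s_j)$.

*Changing a few coordinates.* Take a point of $\mathcal W$ and a set $I$ with

$$\Gamma:=\sum_{j\in I}(1+x_j+s_j)\le c_1n,$$

where $c_1$ is a small constant. Replace $y_I$ by any $y'_I\in[1,2t]^I$. The right side of (14) changes by $O(t\Gamma/n)$. As $\mu$ is bounded away from 1, it changes by a factor $1+O(\Gamma/n)$, and so do the $x_j,s_j$ outside $I$. The new $x_j,s_j$ on $I$ are $O(1)$. Thus

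$$e^Tx'=e^Tx+O(\Gamma),\qquad \|\xi'\|^2=\|\xi\|^2-\sum_Ix_j^2+O(\Gamma),$$

and likewise for $s$. The new point lies in $\mathcal W'$. Since $m,d,\|\xi\|^2,\|\zeta\|^2$ are all of order $n$,

$$\frac{g(u)}{g(u')}\le\exp\Big(C\Gamma-c\sum_I(x_j^2+s_j^2)\Big)\le C^{|I|}\exp\Big(-c\sum_I(x_j+s_j)^2\Big). \tag{15}$$

*Parts (a) and (b).* For $I=\{j\}$, tameness gives $\Gamma\le C\sqrt n$. Averaging (15) over $y'_j\in[1,2t]$ gives, for every $\psi\ge0$,

$$\int_{\mathcal W}\psi(y_j)\,d\nu\le\frac Ct\int_0^\infty\psi(y)\,dy. \tag{16}$$

The sums $\sum_{Z^c}\tau_j$ and $\sum_Z(1-\tau_j)$ are equal, and their total is at least $N$. If $\kappa\ge1$, the first is at most $\sum_j(1+y_j^2)^{-1}$. If $\kappa\le1$, the second is. So $N\le2\sum_j(1+y_j^2)^{-1}$, and (16) gives (a).

By (16), the part of $\mathcal W$ where some $x_j+s_j<n^{-2}$ has measure at most $C/n$. Let $\bar\mu\to0$, and use Fatou's lemma and Lemma 11 to get (b).

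*Large coordinates.* Let $T_0\le T\le n^{1/6}$, with $T_0$ a large constant, and let $I=\{j:x_j+s_j>T\}$. On $\mathcal W$ we have $|I|\le Cn/T^2$ and $\Gamma\le Cn/T\le c_1n$.

Consider the event $\sum_I(x_j+s_j)^2>n/T$. On it, half of the exponent in (15) gives a factor $e^{-cn/T}$. The other half has integral at most $(Ct)^{|I|}$ over $y_I$. Average over $y'_I\in[1,2t]^I$ and sum over the possible sets $I$. The event has measure at most

$$Ce^{-cn/T}\sum_{|I|\le Cn/T^2}C^{|I|}\le C\exp(-cn/T+CnT^{-2}\log T),$$

which is negligible.

Outside this event, the sum of $(x_j+s_j)^2$ over any $k$ indices is at most $kT^2+n/T$. For each $k\ge\sqrt n$ take $T=(n/k)^{1/3}$; if $T<T_0$, use tameness instead. So the second inequality of (c) holds on $\mathcal W$, outside a set of negligible measure.

*Many undecided coordinates.* Let $k=\lceil300\log^{3/2}n\rceil$. Let $\mathcal B\subset\mathcal W$ be the event that fewer than $k$ indices of $Z$ have $y_j\in[1,2]$. By (11), at least $d/2$ indices of $Z$ have $x_j+s_j\le4/\rho$, and hence $y_j\le Ct$.

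Choose any $k$ of these indices as $I$, and apply (15) with $y'_I\in[1,2]^I$. The new point has at most $2k$ indices of $Z$ with $y_j\in[1,2]$. So it arises from at most $\binom{2k}k$ sets $I$. Integrating,

$$\binom{\lceil d/2\rceil}k\,\nu(\mathcal B)\le(Ct)^k\binom{2k}k\nu(\mathcal W').$$

Thus $\nu(\mathcal B)\le C(Ckt/n)^k$, which is negligible because $t\le\sqrt2\,n/\log^2n$. The same argument applies to $Z^c$. Outside negligible measure, then, both $Z$ and $Z^c$ contain $k$ indices of $J=\{j:1/2\le u_j\le2\}$.

On $J$, the odds $\tau_j/(1-\tau_j)=(\kappa u_j)^{-2}$ vary by a factor at most 16. So either $\sum_J\tau_j\le17N$ or $\sum_J(1-\tau_j)\le2N$. If $N\le2\log^{3/2}n$, the conditional probability given $u$ that both $Z$ and $Z^c$ contain $k$ indices of $J$ is at most

$$(n+1)(17N)^k/k!\le(n+1)e^{-k}.$$

Hence the part of $\mathcal W$ with $N\le2\log^{3/2}n$ has negligible measure.

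*A fixed parameter.* The derivatives of $\log x_j$ and $\log s_j$ with respect to $\log\mu$ are at most $\sqrt n$ in magnitude. On $[(1-1/n)\bar\mu,\bar\mu]$, all $x_j,s_j$, and therefore $\kappa$ and $N$, vary by factors $1+O(n^{-1/2})$. Double the constant in the second inequality of (c). A failure of (c) at $\bar\mu$ then forces one of the failures estimated above on this whole interval. The interval has measure at least $1/n$, so (c) follows with Lemma 11. ∎

## 6 The number of iterations

*Proof of Theorem 1.* Part (a) was proved in Section 2. By (a), we may assume that $n$ is large in terms of $\rho$. We choose the constants in order and then follow the three phases.

*Regularity near $\mu=1$.* Let $K_0$ be an absolute constant for which Lemmas 8 and 9 give (R1). Let $K\ge K_0$ be at least the constant that Lemma 5(c) produces from $K_0$. Choose $\varepsilon_1\le\varepsilon_0$ small enough for Section 3 with both constants, and such that $C\sqrt{\varepsilon_1}\le1/4$ for the constant $C$ of Lemma 6.

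At $\mu=1$ the center is $(e,e)$, so $\tau=(d/n)e$ is deterministic and $N=md/n\ge\rho n/2$. Lemma 8 gives (R1) with $\varepsilon_1$ and $K_0$, except with negligible probability. Whenever $N\ge\rho n/4$, (R1) implies (R2), since Lemma 3 gives $\|G(e/r)\|_*\le C\sqrt n$. Lemma 5 now provides constants $\theta_0\in(0,1/2]$ and $K'$ such that every $\mu\in[1-\theta_0,1]$ is $(\varepsilon_1,K,K')$-regular.

*Regularity further along the path.* Take $\Lambda$ from Lemma 11, and fix $\mu$ with $\frac12n^{-2}\log^4n\le\mu\le1-\theta_0$. Condition on a tame center satisfying Lemma 13(c), and let $N^{-1/40}\le\varepsilon\le\varepsilon_1$. A light set $I$ has at most $\varepsilon^{10}n$ elements, and $\varepsilon^{10}n\ge\sqrt n$. Hence

$$\|\xi_I\|^2+\|\zeta_I\|^2\le C\varepsilon^{10/3}n.$$

By Lemma 12(a), suitable multiples of $\xi$ and $\zeta$ satisfy the hypotheses of Lemma 9 with constant $R$, provided $\varepsilon$ is at most a constant $\varepsilon_2\le\varepsilon_1$. Enlarge $K'$ accordingly. By Lemmas 9 and 10, for each $\varepsilon\in[N^{-1/40},\varepsilon_2]$ determined by the center, $\mu$ is $(\varepsilon,K,K')$-regular except with negligible conditional probability.

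Finally choose $\theta\le\theta_0$ so that Lemma 5 applies with $\varepsilon_2$ and $1-\gamma=\theta$, and so that $CK'\theta\le\varepsilon_2^8/4$ in Lemma 6. All these constants depend only on $\rho$.

*Phase I.* The parameters $\mu_k=(1-\theta)^k$ are deterministic, and there are $O(\min\{L,\log n\})$ of them. Except with negligible probability all are regular, with $\varepsilon=\varepsilon_1$ while $\mu_k\ge1-\theta_0$ and with $\varepsilon=\varepsilon_2$ afterwards. Let $E_k$ be the error of the $k$th iterate in the corresponding norm. We claim that

$$E_k\le\varepsilon_2^8\sqrt{N(\mu_k)}.$$

Indeed $E_0=0$, and decreasing $\varepsilon$ does not increase the norm. By Lemmas 6 and 5(b),

$$E_{k+1}\le\tfrac14E_k+\tfrac14\varepsilon_2^8\sqrt{N(\mu_k)}\le\varepsilon_2^8\sqrt{N(\mu_{k+1})}.$$

*Phase II.* Now $\mu$ is fixed, and $\mu\le\mu_*<1/2\le1-\theta_0$. Define

$$\eta_0=\varepsilon_2,\qquad \eta_{i+1}=\max\{\eta_i^{17/16},\,N^{-1/40}\}.$$

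This sequence reaches $N^{-1/40}$ after $O(\log\log n)$ terms. Except with negligible probability, $\mu$ is regular for all of them.

Suppose that the error in the norm with $\varepsilon=\eta_i$ is at most $\eta_i^8\sqrt N$. By Lemma 6 with $\gamma=1$, the next error is at most

$$C\eta_i^9\sqrt N\le\eta_i^{17/2}\sqrt N\le\eta_{i+1}^8\sqrt N.$$

The same bound holds in the norm with $\varepsilon=\eta_{i+1}$.

Once $\varepsilon=N^{-1/40}$, each step multiplies the error by at most $\sqrt\varepsilon=N^{-1/80}$. After 40 more steps, the error is at most $\varepsilon^8\le\varepsilon/10$. By Lemma 6, a point is accepted within $O(\log\log n)$ iterations. For large $n$ this is before the limit of Phase II.

*Phase III.* The accepted point has $x^Ts/n\le\frac65\mu_*$. If $\mu_*=2^{-L-1}$, the algorithm stops. Otherwise $\mu_*=n^{-2}\log^4n$ and $L\ge c\log n$. Split $(0,2\mu_*]$ into dyadic intervals. Lemmas 12(c) and 13(a), with Cauchy–Schwarz, give

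$$\mathbb E\int_0^{2\mu_*}\chi(\mu)\,1\{\text{tame}\}\,\frac{d\mu}\mu\le C\sum_{i\ge0}\big(n\sqrt{2^{1-i}\mu_*}\big)^{1/2}\le C\log n.$$

By Lemmas 2 and 11, outside the exceptional events Phase III contributes $O(L)$ to the expectation.

The exceptional events have negligible total probability, and on them the count is at most $C\sqrt nL$ by (a). This proves (b).

*The optimal basis.* Almost surely, no point of $e+U$ has more than $d$ zeros, no point of $e+U^\perp$ has more than $m$ zeros, and every $m$ columns of $A$ are independent. So the support of $x^*$ is the optimal basis, and its complement is the support of $s^*$. By Lemma 13(b), $x^*+s^*\ge n^{-2}e$ except with probability $C/n$.

The returned pair has $\mu=x^Ts/n\le n^{-7}$, and orthogonality gives $s^Tx^*+x^Ts^*=n\mu$. If $x_j^*>0$, then

$$s_j\le n^3\mu\le n^{-4},\qquad x_j\ge\frac{3\mu}{4s_j}\ge\tfrac34n^{-3}>s_j.$$

Symmetrically, $s_j^*>0$ implies $s_j>x_j$. This proves (c). ∎

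The value of $\theta$ given by this proof is very small, and we have not tried to optimize it. We do not know whether the additive term $\log\log n$ can be reduced, or whether the bound of Theorem 1(b) holds uniformly as $m/n$ approaches 0 or 1.
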